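# A Sharp Stepsize Threshold for Stochastic Gauss-Newton in High-Rank Gaussian Online PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Gauss-Newton (SGN) method of Zhou, Liu and Xu for online principal component analysis has been analyzed for infinitesimal stepsizes. We determine how large a constant stepsize $\alpha$ can be for Gaussian data in the high-rank regime $\alpha\to0$, $\alpha p/h\to c$, where $p$ is the target dimension and $h$ the batchsize. The answer is given by an explicit increasing function $\Psi$, which equals one at $c_*\approx3.065$. Suppose that the covariance has rank exactly $p$ and that its nonzero eigenvalues have bounded ratios. For $c<c_*$, SGN converges linearly, with probability close to one, when started near the data subspace. For $c>c_*$, it almost surely fails to converge to that subspace from every initial point that does not already span it. On the same data, Oja's iteration converges from almost every initial point with every stepsize. For weakly noisy data with equal top eigenvalues, the time-averaged error of SGN started at the optimum, divided by the noise level, tends to $\Psi/(1-\Psi)$ if $c<c_*$ and to infinity otherwise.

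## 1 Introduction

Principal component analysis (PCA) looks for the subspace that carries most of the variance of a centered random vector $a\in\mathbb R^n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its covariance $\Sigma$, and let $U_p$ hold the top $p<n$ eigenvectors. In online PCA (OPCA), the samples arrive in batches of size $h$, and an estimate $X_k\in\mathbb R^{n\times p}$ is updated once per batch. The error and the noise level are
$$\mathrm{err}_k=\|\sin\Theta(X_k,U_p)\|_F^2,\qquad \sigma^2=\sum_{l>p}\lambda_l/\lambda_p,$$
where $\Theta$ collects the canonical angles between the two column spaces. We work under two statistical assumptions.

[A1] (Gaussian data) *The samples $a^{(1)},a^{(2)},\dots$ are independent with law $\mathcal N(0,\Sigma)$.*

[A2] (top eigenvalues) *$\lambda_p>\lambda_{p+1}$ and $\lambda_1\le\kappa\lambda_p$.*

The standard OPCA solver is Oja's iteration [9], for which global finite-sample guarantees are known [1, 6]. Noiseless data ($\sigma=0$) form the easiest case. There, Tang [12] proved a local linear rate for Krasulina's method, and Xu and Li [15] proved geometric convergence of Oja's iteration from a random start.

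Zhou, Liu and Xu [17] proposed SGN, an online version of the Gauss-Newton method of Liu, Wen and Zhang [7] for minimizing $\|XX^\top-\Sigma\|_F^2$. The offline method converges locally with the unit stepsize, and the experiments in [17] find SGN less sensitive to the stepsize than Oja's iteration. For a fixed problem and $\alpha\to0$, the diffusion analysis in [17, Theorem 3.2] bounds the error after the transient by
$$\frac{C\alpha}{h}\sum_{l>p}\sum_{r\le p}\frac{\lambda_l}{2(\lambda_r-\lambda_l)}.\tag{1.1}$$
This vanishes for noiseless data. The analysis does not say up to which stepsize such a bound can hold.

Sharp transitions are known in neighbouring problems. Wang, Eldar and Lu [14] found them for Oja's iteration, GROUSE and PETRELS, and Dey [5] located the critical sample size of Oja's iteration. In these works the rank is fixed and the transition is caused by noise. Critical stepsizes are also known for stochastic gradient descent on least squares [10, 13], where there is no learned preconditioner. SGN learns a $p\times p$ preconditioner from roughly the last $h/\alpha$ samples. When this number is comparable to $p$, the preconditioner stays random and is correlated with the error. We study this regime.

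[A3] (high rank) *$0<\alpha\le\delta$ and $|\alpha p/h-c|\le\delta$, where $c>0$ is fixed and $\delta$ is small.*

The case $h=1$ is included, and $n$ is unrestricted.

### 1.1 Contributions

Define
$$\Psi(c)=(1+\rho)^2\int_0^1u^{2\rho}(1-e^{-cu})\,du,\qquad \rho=\tanh(c/4).\tag{1.2}$$
The equation $\Psi(c)=1$ has a unique root $c_*\in(3.06,3.07)$.

For noiseless data under [A1]–[A3], SGN is locally stable if $c<c_*$. If $c>c_*$ and the initial error is nonzero, the error exceeds a dimension-free constant infinitely often (Theorem 3.1). Thus, for any $h$, every sufficiently small constant stepsize fails at rank $p=\lceil4h/\alpha\rceil$. We also find the exact growth or decay exponent of a small error for $c>2\log3$ (Theorem 3.2).

For weak noise and equal top eigenvalues, (1.1) is about $Cc\sigma^2/2$. We show that the time-averaged error of SGN started at the optimum is asymptotically $\sigma^2\Psi/(1-\Psi)$ for $c<c_*$, and is not $O(\sigma^2)$ for $c\ge c_*$ (Theorem 3.8). In this setting, a bound of the form (1.1) therefore extends up to $\alpha=c_*h/p$ and no further.

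To our knowledge, neither the instability nor its threshold was known. The proof first identifies SGN with an over-relaxed recursive least squares method. It then constructs a quadratic form in the error, with coefficients depending on past samples, whose leading drift can be computed exactly. Tracking resolvent-weighted errors is an idea from the analysis of stochastic gradient descent [3], and solving resolvent equations along characteristics is standard in random matrix theory. Here the matrix in the resolvent evolves together with the error.

### 1.2 Notations

We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $X^\dagger=(X^\top X)^{-1}X^\top$. The first $p$ rows of $X$ form $\bar X$, and the others form $\underline X$. When the time index is dropped, a superscript $+$ marks the next iterate. The relation $\asymp$ means equality up to constant factors.

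### 1.3 Organization

Section 2 derives exact recursions for SGN. Section 3 states and proves the main results, and Section 4 discusses their limits. Three technical lemmas are proved in the appendices.

## 2 Algorithm

### 2.1 SGN for OPCA

Let $\Sigma_h^{(k)}=h^{-1}\sum_{i=kh+1}^{kh+h}a^{(i)}a^{(i)\top}$ and $\Pi_k=X_kX_k^\dagger$. With a constant stepsize $\alpha\in(0,1]$, Algorithm 1 of [17] is
$$X_{k+1}=X_k+\alpha\Big[(I-\tfrac12\Pi_k)\Sigma_h^{(k)}(X_k^\dagger)^\top-\tfrac12X_k\Big].$$
We allow any deterministic $X_0$ of rank $p$. The update commutes with rotations and with a common scaling of $X$ and the data. We therefore take $\Sigma$ diagonal with $\lambda_p=1$, and let $\Lambda=\mathbf{Diag}(\lambda_1,\dots,\lambda_p)$.

Put $\beta=1-\alpha/2$, $q=\beta^2$, $\eta=\alpha/\beta$, and
$$A_k=\sqrt{\eta/h}\,\big[a^{(kh+1)},\dots,a^{(kh+h)}\big]=\begin{bmatrix}\Lambda^{1/2}Y_k\\ \underline A_k\end{bmatrix}.$$
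The entries of $Y_k\in\mathbb R^{p\times h}$ are independent $\mathcal N(0,\eta/h)$ variables. Let $\mathcal F_k$ denote the history before this batch. With $Z=X^\dagger A$, the update reads
$$X^+=\beta\big[X+(A-\tfrac12XZ)Z^\top\big].\tag{2.1}$$
In particular $\Pi X^+=\beta X(I+\frac12ZZ^\top)$. Hence $X^+$ has rank $p$, as in [17, Lemma B.1], and
$$\|(X^+)^\dagger\|\le\beta^{-1}\|X^\dagger\|,\qquad \|X^+\|\le\beta\|X\|+\|A\|^2\|X^\dagger\|,\tag{2.2}$$
$$\det(X^{+\top}X^+)\ge\beta^{2p}\det(I+\tfrac12ZZ^\top)^2\det(X^\top X).\tag{2.3}$$

### 2.2 Recursions for the error

When $\mathrm{err}<1$, define
$$\tilde X=\Lambda^{-1/2}\bar X,\quad M=\tilde X\tilde X^\top,\quad N=M^{-1},\quad E=\underline X\tilde X^{-1},\quad V=\underline A-EY.$$
The singular values of $E\Lambda^{-1/2}$ are the tangents of the canonical angles, so
$$\mathrm{err}\le\|E\|_F^2\le\frac{\kappa\,\mathrm{err}}{1-\mathrm{err}}.$$
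Also $\|X^\dagger\|^2\le\|N\|$ and $\|M\|\le\|X\|^2\le(\kappa+\|E\|^2)\|M\|$.

**Lemma 2.1.** *There is a matrix $R$ with $\|R\|_F^2\le\mathrm{err}\,\|V\|_F^2$ such that, with $Y_\pm=Y\pm R$,*
$$M^+=q\big[M+YY^\top-RR^\top+\tfrac14Y_+(Y_-^\top NY_-)Y_+^\top\big],\tag{2.4}$$
$$E^+=E+VKY_-^\top N,\qquad K=(I+\tfrac12Y_-^\top NY_+)^{-1}.\tag{2.5}$$
*The second identity holds whenever $K$ exists.*

*Proof.* Let $\Lambda^{1/2}R$ be the top block of $(I-\Pi)A$. The matrix $A-X\tilde X^{-1}Y$ has blocks $0$ and $V$, so $R=-\Lambda^{-1/2}\Pi_{12}V$. The bound follows from $\|\Pi_{12}\|^2\le\operatorname{tr}\Pi_{22}=\mathrm{err}$.

Since $XZ=\Pi A$, we have $\tilde XZ=Y_-$ and $Z^\top=Y_-^\top N\tilde X$. The two blocks of (2.1) become
$$\tilde X^+=\beta(I+\tfrac12Y_+Y_-^\top N)\tilde X,\qquad \underline X^+=\beta\big[E(I+\tfrac12Y_+Y_-^\top N)+VY_-^\top N\big]\tilde X.$$
These give (2.4) and (2.5). ∎

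**Lemma 2.2.** *Let $\sigma=0$, $h\le p$ and $\underline X\ne0$. Then $\underline X^+=\beta\underline X(I-\frac12ZZ^\top)$. With $Q=\|\underline XZ\|_F^2/(2\|\underline X\|_F^2)$,*
$$\|\underline X^+\|_F\ge\beta|1-Q|\,\|\underline X\|_F,\qquad \mathbb P(|1-Q|\le r\mid\mathcal F)\le2pr\quad(r>0).$$
*In particular, if $\mathrm{err}_0>0$, then almost surely $\mathrm{err}_k>0$ for all $k$.*

*Proof.* The identity is the lower block of (2.1). Its inner product with $\underline X$ gives the first inequality. Next, $Q$ is a quadratic form in $Y$. The variable $\log\|Y\|_F^2$ is independent of $Y/\|Y\|_F$, and its density is at most $b^be^{-b}/\Gamma(b)\le\sqrt{b/2\pi}\le p/2$, where $b=ph/2$. For $r\le1/2$, the event $|1-Q|\le r$ confines this variable to an interval of length $4r$. For $r>1/2$ the bound is trivial. ∎

## 3 Theory of algorithm

### 3.1 Preliminaries

A change of variable in (1.2) gives
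$$\Psi(c)=\frac{(1+\rho)^2}{1+2\rho}\int_0^1\big(1-\exp(-cy^{1/(1+2\rho)})\big)\,dy.$$
Both factors increase with $c$, so $\Psi$ increases strictly from $0$ to $4/3$. This defines $c_*$. Evaluating the integral gives $\Psi(3.06)\approx0.9992$ and $\Psi(3.07)\approx1.0009$.

For $\gamma>-1$, let
$$\Delta(\gamma)=\int_0^1z(u)^\gamma u^{2\rho}\big[\rho^2-(1+\rho)^2e^{-cu}\big]du,\qquad z(u)=\frac{e^{c(1-u)}-1}{e^c-1}.$$
Then $\Delta(0)=\Psi(c)-1$. The bracket increases in $u$. It is negative at $0$, and it is positive at $1$ exactly when $c>2\log3$. Thus $\Delta<0$ everywhere if $c\le2\log3$, which shows $c_*>2\log3$.

If $c>2\log3$, let $u_0$ be the zero of the bracket. Since $z$ decreases, $\Delta(\gamma)/z(u_0)^\gamma$ decreases strictly from $+\infty$ to $-\infty$.

**Definition 3.1.** For $c>2\log3$, let $\gamma(c)$ be the unique zero of $\Delta$. For $c\le2\log3$, let $\gamma(c)=-1$.

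By the above, $\gamma(c)$ has the sign of $c-c_*$.

We compare $M_k$ with an exponentially weighted sample covariance. Extend $(Y_k)$ to negative $k$ by independent copies, and put
$$W_k=\sum_{i\ge1}q^iY_{k-i}Y_{k-i}^\top,\qquad\text{so that}\qquad W^+=q(W+YY^\top).$$
The limiting spectrum of $W_k$ is classical [8]; see Pafka, Potters and Kondor [11] for exponential weights. It is described by the positive solution $g=g(x)$ of
$$xg+\log(1+g)=c,\qquad x\ge0.\tag{3.1}$$
We also set
$$\ell=e^c-1,\quad m(x)=\frac{\ell-g(x)}x,\quad \theta=\frac{1+e^{c/2}}2,\quad \mu=\frac{e^{-c/2}}\theta,\quad t(J)=\frac\eta h\operatorname{tr}J.$$
These satisfy
$$g(0)=\ell,\qquad \frac{\ell}{4\theta}=\theta-1,\qquad 1+\frac{\ell}{2\theta}=e^{c/2},\qquad \mu e^c=1+\rho.\tag{3.2}$$

### 3.2 Main results on noiseless data

The first theorem locates the threshold.

**Theorem 3.1.** *Fix $\kappa\ge1$ and $c>0$ with $c\ne c_*$. There is $\delta=\delta(c,\kappa)>0$ such that the following holds under [A1]–[A3] with $\sigma=0$.*

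*(i) If $c>c_*$, then from every $X_0$ of rank $p$ with $\mathrm{err}_0>0$,*
$$\limsup_{k\to\infty}\mathrm{err}_k\ge\delta\quad\text{almost surely}.$$

*(ii) If $c<c_*$, then for fixed $n,p,h,\alpha,\Sigma$,*
$$\mathbb P\big(\mathrm{err}_k\le e^{\gamma(c)\alpha k/2}\text{ for all }k\big)\to1$$
*as $\mathrm{err}_0\to0$ along orthonormal initial points.*

It follows from an estimate of the exponent. Let
$$\tau=\inf\{k:\mathrm{err}_k>\delta\},\qquad P_k=\|X_k\|+\|X_k^\dagger\|.$$

**Theorem 3.2.** *Fix $c>0$, $\kappa\ge1$ and $\varepsilon_0>0$. There is $\delta\in(0,1)$ such that the following holds under [A1]–[A3] with $\sigma=0$ and $0<\mathrm{err}_0\le\delta$. For an almost surely finite random variable $\Gamma$ and all $k\le\tau$,*
$$\log(\mathrm{err}_k/\mathrm{err}_0)\le(\gamma(c)+\varepsilon_0)\alpha k+\Gamma.$$
*If $c>2\log3$, then also*
$$\log(\mathrm{err}_k/\mathrm{err}_0)\ge(\gamma(c)-\varepsilon_0)\alpha k-\Gamma.$$
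*For fixed $n,p,h,\alpha,\Sigma$, the laws of $\Gamma$ are tight over any set of initial points on which $P_0$ is bounded.*

**Remark 3.3** (Comparison with Oja's iteration). For $\sigma=0$, an Oja step multiplies $\underline X\bar X^{-1}$ on the right by $(I+\alpha S)^{-1}$, where $S$ is the leading $p\times p$ block of the batch covariance (cf. [15]). Since $\mathbb E(I+\alpha S)^{-2}\prec I$, the error decays geometrically for every $\alpha>0$ whenever $\bar X_0$ is invertible.

**Remark 3.4** (Source of the instability). Setting $R=0$ and $\underline A=0$ in (2.5) gives
$$E^+=E(M-\tfrac12YY^\top)(M+\tfrac12YY^\top)^{-1}.$$
This Cayley transform never increases $\operatorname{tr}(EME^\top)$ for the current $M$. Growth is possible only because $M$ changes. The lemmas below show that the increment of $E$ is close to $(1+\rho)e^{-c}VY^\top W^{-1}$. Recursive least squares, which underlies the PAST subspace tracker [16], has increment $VY^\top(W+YY^\top)^{-1}\approx e^{-c}VY^\top W^{-1}$. So SGN overshoots it by the factor $1+\rho$.

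We now prepare the proofs. The numbers $c$, $\kappa$ and $\gamma>-1$ are fixed first. The constants $C$, $C_i$ and those in $O(\cdot)$ depend only on them. Next a small $\varepsilon>0$ is chosen, and $c'>0$ denotes constants that may also depend on $\varepsilon$. Finally $\delta$ is taken as small as needed. By [A3], $p/h\ge c/(2\delta)$ is then large and $\alpha\ge c/(2p)$. We assume $\sigma^2\le\delta$, $\mathrm{err}_0\le\delta$ and $\sigma^2+\mathrm{err}_0>0$, and write $s_k=\|E_k\|_F^2+\sigma^2$.

For $0\le k<\tau$, the variable $\zeta_k=\|V_k\|_F^2/(\eta s_k)$ is, given $\mathcal F_k$, a convex combination of independent $\chi_h^2/h$ variables. By Jensen's and Markov's inequalities, its conditional survival function satisfies $\bar F_k(y)\le2^{h/2}e^{-hy/4}$. Put $\xi_k=-\log\bar F_k(\zeta_k)$. For all other $k\in\mathbb Z$, let $\xi_k$ be a fresh standard exponential variable. All auxiliary variables with index below $k$ are included in $\mathcal F_k$. Then the $\xi_k$ are independent standard exponentials, and $\zeta_k\le2+4\xi_k/h$ for $0\le k<\tau$.

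**Definition 3.2.** A matrix $W$ is *typical* if $C_0^{-1}I\preceq W\preceq C_0I$ and, for all $x>0$ and $G=(W+xI)^{-1}$,
$$|t(G)-g(x)|+|t(W^{-1}G)-m(x)|\le\frac{\varepsilon}{1+x}.$$
A time $k\ge0$ is *good* if the following three conditions hold, and *bad* otherwise.

- (G1) $W_k$ is typical, $\|Y_k\|\le C_0$ and $\|Y_k^\top W_k^{-1}Y_k-\ell I\|\le2\varepsilon$.
- (G2) $\eta\sum_{i\ge0}q^i(2+4\xi_{k-i}/h)\le C_0$.
- (G3) $q^k(W_0-C_0M_0)\preceq(2C_0)^{-1}I$.

The *state* at time $k$ is *regular* if $k<\tau$, $W_k$ is typical and $\|M_k-\theta W_k\|\le C_1\varepsilon$. Let $\mathcal G_k$ be the event that the two inequalities for $Y_k$ in (G1) hold and $\|V_k\|_F^2\le C_0s_k$. The *step* from $k$ to $k+1$ is *regular* if the state is regular and $\mathcal G_k$ occurs.

**Lemma 3.5.** *For a suitable $C_0$, each of (G1) and (G2) fails at a given time with probability at most $e^{-c'p}$. In a regular state, $\mathbb P(\mathcal G_k^c\mid\mathcal F_k)\le e^{-c'p}$. For every fixed symmetric $J$ and every $r\ge\varepsilon$,*
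$$\mathbb P\big(\|Y^\top JY-t(J)I\|>r\|J\|\big)\le e^{-c'pr}.\tag{3.3}$$

**Lemma 3.6.** *At a good time $k<\tau$, the event $\mathcal G_k$ occurs, $\|N_k\|\le C$ and $\|K_k\|\le2$. For a suitable $C_1$, step $k<\tau$ is regular whenever the times $i,\dots,k$ are all good and*
$$\alpha(k-i)\ge C_1\log^2\varepsilon+\log^+\|M_i\|.$$

The main tool is the following quadratic form. For $w>0$, let $u=1-c^{-1}\log(1+\ell e^{-w})$ and $x=cue^w/\ell$. Define
$$\Phi_k=\int_0^\infty u^{1+2\rho}e^{-\gamma w}\operatorname{tr}\big(E_kW_k(W_k+xI)^{-1}E_k^\top\big)\,dw.$$
The integral converges because $\gamma>-1$. When $W_k$ and its inverse are bounded, $\Phi_k\asymp\|E_k\|_F^2$.

**Lemma 3.7.** *Suppose that $\sigma=0$ or $\gamma=0$. In a regular state,*
$$\mathbb E\big[(\Phi^+-\Phi)\mathbf 1_{\mathcal G}\mid\mathcal F\big]=\alpha\big[\gamma\Phi+\Delta(\gamma)\|E\|_F^2+\Psi(c)\sigma^2+O(\varepsilon s)\big],$$
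$$\mathbb E\big[(\Phi^+-\Phi)^4\mathbf 1_{\mathcal G}\mid\mathcal F\big]\le C(\alpha s)^4.$$
*If $\sigma=0$ and $c>2\log3$, then $\Phi^+\ge\Phi/C$ on $\mathcal G$.*

These lemmas are proved in Appendices A–C.

*Proof of Theorem 3.2.* Take $\gamma=\gamma(c)$ if $c>2\log3$, and $\gamma=-1+\varepsilon_0/2$ otherwise. Then $\Delta(\gamma)=0$ in the first case and $\Delta(\gamma)<0$ in the second.

Below, $\Gamma$ denotes random variables with the stated tightness property. Call a sequence *negligible* if its $k$-th term is at most $e^{-c'p}k+\Gamma$ in absolute value for all $k\le\tau$. This property survives finite sums and multiplication by a fixed power of $p$.

*[Irregular steps are rare].* By the ergodic theorem and Lemma 3.5, the number of failures of (G1) or (G2) before time $k$ is negligible. Condition (G3) holds once $q^k\|W_0\|\le1/(2C_0)$. Hence the number of bad times is negligible.

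Let $b_j=\log(3+\kappa\|Y_j\|^2)$. The variables $(b_j-p)_+$ are i.i.d. with mean at most $Ce^{-p}$. So the sum of $b_j$ over bad $j<k$ is negligible too.

By (2.2), $P_{j+1}\le e^{b_j}P_j$ always. At a good time $j<\tau$, Lemma 3.6 improves this to $P_{j+1}\le\beta P_j+C_2$. Consider $\log\max\{P_j,4C_2/\alpha\}$. It rises by at most $b_j$ at a bad time. It does not rise at a good time, and it then falls by at least $\alpha/4$ if $P_j>8C_2/\alpha$. Therefore $\log P_k$ is negligible, and so is the number of times that are bad or have $P_j>8C_2/\alpha$.

If $p^2\le j<\tau$ and none of $j-p^2,\dots,j$ is such a time, then step $j$ is regular by Lemma 3.6, because $\alpha p^2\ge cp/2$. Thus the number of irregular steps is negligible.

*[Regular steps].* Let $\chi_j=\Phi_{j+1}/\Phi_j-1$ on regular steps, and $\chi_j=0$ otherwise. In a regular state, Lemma 3.7 gives
$$\mathbb E[\chi_j\mid\mathcal F_j]\le\alpha(\gamma+C\varepsilon),\qquad \mathbb E[\chi_j^4\mid\mathcal F_j]\le C\alpha^4.$$
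If $c>2\log3$, it also gives $\mathbb E[\chi_j\mid\mathcal F_j]\ge\alpha(\gamma-C\varepsilon)$ and $\log(1+\chi_j)\ge\chi_j-C\chi_j^2$.

The Hájek–Rényi–Chow inequality [2] implies that a martingale $\mathcal M$ with $\mathcal M_0=0$ and increment variances at most $v$ satisfies
$$\mathbb P(\exists k:\ |\mathcal M_k|\ge ak+r)\le\frac{v}{ar}\qquad(a,r>0).\tag{3.4}$$
Apply it with $a=\varepsilon\alpha$ to the compensated sums of $\chi_j$ and $\chi_j^2$. Up to a negligible term,
$$\sum_{j<k}\log(1+\chi_j)\le(\gamma+C\varepsilon)\alpha k.\tag{3.5}$$
If $c>2\log3$, the sum is likewise at least $(\gamma-C\varepsilon)\alpha k$.

By Lemma 2.1, at both ends of a regular step we have $P\le C$ and $\Phi\asymp\|\underline X\|_F^2$. Hence, over each maximal run of regular steps, the increments of $\log\|\underline X\|_F^2$ and $\log\Phi$ differ by $O(1)$. The number of runs is negligible.

*[Irregular steps].* Consider a maximal run of irregular steps from time $i$ to time $j$ within $[0,k]$. Use Lemma 2.2, the bound $\|I-\frac12ZZ^\top\|\le\det(I+\frac12ZZ^\top)$, and (2.3). The determinants telescope, and
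$$\log\frac{\|\underline X_j\|_F^2}{\|\underline X_i\|_F^2}\le2p(\log P_i+\log P_j+j-i).$$
Each endpoint other than $0$ and $k$ touches a regular step and so has $P\le C$. The sum of these upper bounds is therefore negligible.

In the other direction, Lemma 2.2 shows that step $j$ lowers $\log\|\underline X\|_F^2$ by at most
$$2p+2+2\big(\log|1-Q_j|^{-1}-p\big)_+.$$
The first two conditional moments of the last term are at most $Cpe^{-p}$. By (3.4), its sum over all $j<k$ is negligible. So the total contribution of the irregular steps is negligible in both directions.

*[Combination].* Since $\mathrm{err}=\|\underline X(X^\top X)^{-1/2}\|_F^2$, we have
$$\big|\log\mathrm{err}_k-\log\|\underline X_k\|_F^2\big|\le2\log P_k.$$
Thus $\log(\mathrm{err}_k/\mathrm{err}_0)$ differs from the sum in (3.5) by a negligible term. Choose $\varepsilon$ with $C\varepsilon\le\varepsilon_0/4$, and then $\delta$ so that $e^{-c'p}\le\varepsilon_0\alpha/4$. ∎

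*Proof of Theorem 3.1.* Apply Theorem 3.2 with $\varepsilon_0=|\gamma(c)|/2$.

If $c>c_*$, the lower bound forces $\tau<\infty$ almost surely from every point with $0<\mathrm{err}\le\delta$. By Lemma 2.2 the error never vanishes. The Markov property then shows that it exceeds $\delta$ infinitely often.

If $c<c_*$, the upper bound gives $\tau=\infty$ and $\mathrm{err}_k\le\delta e^{\gamma(c)\alpha k/2}$ on the event $\Gamma\le\log(\delta/\mathrm{err}_0)$. By tightness, the probability of this event tends to one. If $\mathrm{err}_0=0$, the error stays zero. ∎

### 3.3 Main results on noisy data

The same quadratic form gives the finite-stepsize counterpart of (1.1).

**Theorem 3.8.** *Fix $c>0$. Consider a sequence of problems satisfying [A1] with $\lambda_1=\dots=\lambda_p$, along which $\alpha\to0$, $\alpha p/h\to c$ and $0<\sigma\to0$, at any relative speeds. Start SGN at the minimizer $X_0=\sqrt{\lambda_p}\,U_p$, and put*
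$$k_T=\lceil T/\alpha\rceil,\qquad \mathcal R_T=\frac1{\sigma^2k_T}\sum_{k<k_T}\mathrm{err}_k,\qquad \mathcal R=\begin{cases}\dfrac{\Psi(c)}{1-\Psi(c)},&c<c_*,\\[2mm] \infty,&c\ge c_*.\end{cases}$$
*Then, for every neighbourhood $\mathcal O$ of $\mathcal R$ in $[0,\infty]$,*
$$\lim_{T\to\infty}\limsup\mathbb P(\mathcal R_T\notin\mathcal O)=0,$$
*where the inner limit is taken along the sequence.*

*Proof.* Take $\gamma=0$ and $\kappa=1$, and fix $\varepsilon$, $\delta$ and $T$. Here $M_0=I$, $E_0=0$, and $\|E_k\|_F^2=(1+O(\delta))\mathrm{err}_k$ for $k<\tau$.

*[Initial transient].* If $W_0$ is typical, (G3) holds at all times. Since $k_T=O(pT)$, Lemma 3.5 shows that all times up to $k_T$ are good with probability $1-o(1)$.

Let $\tau'$ be the minimum of $\tau$ and the first bad time. For $j<\tau'$, (2.5) and Lemma 3.6 give
$$s_{j+1}-s_j\le C\big(\|V_j\|_F^2+\|E_jN_jY_j\|_F^2\big).$$
On the $\mathcal F_j$-measurable event $\{j\le\tau',\ j<\tau,\ \|N_j\|\le C\}$, the right side has conditional $L^2$ norm at most $C\alpha s_j$. For $s_k^*=\max_{j\le k\wedge\tau'}s_j$, Minkowski's and Gronwall's inequalities yield
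$$\|s_k^*\|_{L^2}\le e^{C\alpha k}\sigma^2.\tag{3.6}$$
As $\sigma\to0$, it follows that $\mathbb P(\tau'>k_T)\to1$. On this event, Lemma 3.6 shows that all steps from $k_1=\lceil C_1\alpha^{-1}\log^2\varepsilon\rceil$ to $k_T$ are regular.

*[Balance].* Sum the increments in Lemma 3.7 over regular states $j\le\tau'$ with $j<k_T$. By (3.6), the martingale part has variance at most $C\alpha^2k_Te^{CT}\sigma^4=o(\sigma^4)$. By Doob's inequality, with probability $1-o(1)$ we have, for all $k_1\le i\le k\le k_T$,
$$\Phi_k-\Phi_i=\alpha\sum_{j=i}^{k-1}\Big[(\Psi-1+O(\varepsilon))\,\mathrm{err}_j+(\Psi+O(\varepsilon))\,\sigma^2\Big]+O(\sigma^2).\tag{3.7}$$

Suppose $\Psi<1$. The summand is at most $C\sigma^2$, and it is negative when $\Phi_j>C_3\sigma^2$ for a suitable $C_3$. Apply (3.7) from the last $i\in[k_1,k_T]$ with $\Phi_i\le C_3\sigma^2$, or from $k_1$ if there is none. This gives $\Phi_{k_T}\le Cs_{k_1}^*$. Now (3.7) with $i=k_1$ and $k=k_T$ gives, for large $T$,
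$$\mathcal R_T=\frac{\Psi}{1-\Psi}+O(\varepsilon)+O\Big(\frac{\alpha k_1s_{k_1}^*}{T\sigma^2}\Big).$$
By (3.6), the last term has mean at most $1/T$ times a constant depending only on $c$ and $\varepsilon$.

Suppose $\Psi\ge1$. The summand is at least $\sigma^2/2-C\varepsilon\,\mathrm{err}_j$. For large $T$ and $k_T/2\le k\le k_T$, (3.7) gives
$$C\,\mathrm{err}_k\ge\Phi_k\ge\sigma^2\big(T/8-C\varepsilon T\mathcal R_T-C\big).$$
Averaging over these $k$ shows that $\mathcal R_T\ge1/(C\varepsilon)$ for large $T$.

In both cases, let $T\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 3.9.** As $c\to0$, we have $\mathcal R=c/2+O(c^2)$, which agrees with (1.1) for $C=1$. At $c=1,2,3$, formula (1.2) gives $\mathcal R\approx0.81$, $3.4$ and $92$, whereas $c/2=0.5$, $1$ and $1.5$.

## 4 Concluding remarks

For Gaussian data in the high-rank regime, one function $\Psi$ determines both the stability of constant-stepsize SGN and its response to weak noise. The stability limit $\alpha p/h=c_*$ does not depend on the ambient dimension, nor on the top eigenvalues as long as their ratios are bounded.

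The results are asymptotic, and $\delta$ is not explicit. Convergence below the threshold is proved only locally. The proof does not cover $\alpha p/h\to\infty$ or stepsizes of order one, and it makes no claim about diminishing or adaptive stepsizes. A natural next question is the smallest ratio $h/p$ at which the unit stepsize of [7] is stable.

## A Proof of Lemma 3.5

Limits in this appendix are taken as $\delta\to0$, so that $\eta p/h\to c$ and $h/p\to0$.

*[Extreme eigenvalues].* For $d\ge p$, the singular values of a $p\times d$ standard Gaussian matrix lie in $[\sqrt d-\sqrt p-r,\ \sqrt d+\sqrt p+r]$ with probability at least $1-2e^{-r^2/2}$ [4].

Group $Y_{-1},Y_{-2},\dots$ into consecutive blocks $B_0,B_1,\dots$ of $L=\lceil4p/h\rceil$ batches. Each block has between $4p$ and $5p$ columns, and $q^L\to e^{-4c}$. Take $r=(j+1)\sqrt p/2$ for block $j$. With probability at least $1-e^{-c'p}$, we get $B_0B_0^\top\succeq(c/8)I$ and $\|B_j\|\le C(j+1)$ for all $j$. Since
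$$q^LB_0B_0^\top\preceq W_0\preceq\sum_{j\ge0}q^{jL}B_jB_j^\top,$$
the spectrum of $W_0$ lies in $[C_0^{-1},C_0]$. On the same event, the sum $W'$ of the terms of $W_0$ in the first $j_1$ blocks is arbitrarily close to $W_0$ in norm once $j_1$ is a large constant.

*[Traces].* We use the Marchenko–Pastur theorem [8] in the following form. Let $y_j$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $\omega_j\ge0$ be bounded weights such that $p^{-1}\sum_j\delta_{\omega_j}$ converges to a finite measure $\nu$. Then the spectral law of $p^{-1}\sum_j\omega_jy_jy_j^\top$ converges in probability to a deterministic law. For $x>0$, the integral $S$ of $(\lambda+x)^{-1}$ under that law satisfies
$$\frac1S=x+\int\frac{\omega}{1+\omega S}\,d\nu(\omega).$$
For $W'$, the measure $\nu$ is the image of $dw/c$ on $[0,4cj_1]$ under $w\mapsto ce^{-w}$. So $\tilde g=cS$ solves
$$x\tilde g+\log(1+\tilde g)-\log(1+\tilde ge^{-4cj_1})=c,$$
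and $\tilde g\to g(x)$ as $j_1\to\infty$.

By the Hoffman–Wielandt inequality for singular values, $t((W'+xI)^{-1})$ is a Lipschitz function of the underlying standard Gaussians, with constant $C_x/p$. Gaussian concentration now shows that, for each fixed $x>0$ and each fixed tolerance, $t((W_0+xI)^{-1})$ is within that tolerance of $g(x)$ outside an event of probability exponentially small in $p$.

Probability measures on $[C_0^{-1},C_0]$ form a compact set and are determined by their Stieltjes transforms. Hence $g/c$ is the transform of such a measure, and closeness of transforms at finitely many suitable $x$ forces closeness in the weak topology. The functions
$$\frac{1+x}{\lambda+x},\qquad \frac{1+x}{\lambda(\lambda+x)}\qquad(x>0)$$
are uniformly bounded and equicontinuous on this interval. Their integrals under the limiting measure are $(1+x)g(x)/c$ and $(1+x)m(x)/c$. So $W_0$ is typical with probability at least $1-e^{-c'p}$.

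*[The current batch].* For a unit vector $v\in\mathbb R^h$, we have $Yv\sim\mathcal N(0,(\eta/h)I)$. Bernstein's inequality for weighted sums of squared Gaussians gives
$$\mathbb P\big(|v^\top Y^\top JYv-t(J)|>r\|J\|/2\big)\le2e^{-p\min(r,r^2)/C}.$$
A union bound over a $1/4$-net with $9^h$ points proves (3.3), because $h/p$ is small. Taking $J=I$ and $J=W_k^{-1}$ controls the two inequalities for $Y_k$ in (G1). Here typicality gives $|t(W_k^{-1})-\ell|\le\varepsilon$ on letting $x\to0$. The remaining condition in $\mathcal G_k$ fails with conditional probability $\bar F_k(C_0/\eta)\le e^{-c'p}$.

Finally, $\eta/(1-q)\le3$, so
$$\mathbb E\exp\Big(\tfrac12\sum_{i\ge0}q^i\xi_{k-i}\Big)=\prod_{i\ge0}(1-q^i/2)^{-1}\le e^{3/\eta}.$$
Thus $\sum_iq^i\xi_{k-i}\le8h/\eta$ with probability at least $1-e^{-h/\eta}$. This implies (G2) if $C_0\ge38$. ∎

## B Proof of Lemma 3.6

Let $k<\tau$ be good. By (G2), $\eta\zeta_k\le C_0$, so $\mathcal G_k$ occurs. Since $\|R_j\|_F^2\le\delta\eta s_j\zeta_j$ and $s_j\le C\delta$ for $j\le k$, (G2) also gives
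$$\sum_{j=0}^kq^{k-j}\|R_j\|_F^2\le C\delta^2.\tag{B.1}$$
Drop the last term of (2.4), which is positive semidefinite, and iterate. Using $W_k-q^kW_0\succeq0$ and (G3), we obtain
$$M_k+C\delta^2I\succeq q^kM_0+(W_k-q^kW_0)\succeq C_0^{-1}\big[W_k-q^k(W_0-C_0M_0)\big]\succeq(2C_0^2)^{-1}I.$$
Hence $\|N_k\|\le C$. Moreover $K_k^{-1}=I+\frac12Y_k^\top N_kY_k+O(\delta)$, so $\|K_k\|\le2$.

Now let $i,\dots,k$ be good, and put
$$S_r=(Y_r-R_r)^\top N_r(Y_r-R_r)=Y_r^\top N_rY_r+O(\delta).$$
These matrices are bounded. For $i\le l\le j\le k$, iterating (2.4) gives
$$M_j=q^{j-l}M_l+\sum_{r=l}^{j-1}q^{j-r}Y_r(I+\tfrac14S_r)Y_r^\top+O(\delta).\tag{B.2}$$
Indeed, by (B.1) and the Cauchy–Schwarz inequality, the omitted terms have norm at most $C(\|W_j\|^{1/2}\delta+\delta^2)$.

Let $d_j$ be the least $d\ge0$ with $e^{-d}\theta W_j\preceq M_j\preceq e^d\theta W_j$; this is the Thompson distance. Taking $l=i$ in (B.2) and using $q\le e^{-\alpha}$ shows that $d_j\le C$ once $\alpha(j-i)\ge\log^+\|M_i\|$.

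From then on, (G1) and (3.2) place the eigenvalues of $I+S_r/4$ between $1+(\theta-1)e^{-d_r}-C\varepsilon$ and $1+(\theta-1)e^{d_r}+C\varepsilon$. The function
$$d\mapsto\log\frac{1+(\theta-1)e^d}{\theta}$$
vanishes at $0$, and its derivative on $[-C,C]$ lies in $(0,\varrho]$ for some $\varrho<1$.

Take $j-l=\lceil\alpha^{-1}\log(1/\varepsilon)\rceil$ in (B.2), with $l$ in the range where $d_l\le C$. Both $q^{j-l}M_l$ and $q^{j-l}W_l$ are $O(\varepsilon)$, and $W_j\succeq C_0^{-1}I$. Therefore
$$d_j\le\varrho\max_{l\le r<j}d_r+C\varepsilon.$$
After $C\log(1/\varepsilon)$ such windows, $d_k\le C\varepsilon$. This proves the claim for a suitable $C_1$. ∎

## C Proof of Lemma 3.7

Condition on a regular state and work on $\mathcal G$. Write $O_*(b)$ for a quantity whose norm, multiplied by $\mathbf 1_{\mathcal G}$, has $L^r$ norm at most $C_rb$ for every $r$. The norm is spectral for $h\times h$ factors and Frobenius otherwise. By Hölder's inequality these bounds multiply.

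For $\mathcal F$-measurable $J$, Gaussian moment bounds and (3.3) give
$$JY=O_*(\sqrt\alpha\,\|J\|_F),\qquad V=O_*(\sqrt{\alpha s}),\qquad Y^\top JY=t(J)I+O_*(\varepsilon\|J\|),\tag{C.1}$$
where $J$ is symmetric in the last estimate. On $\mathcal G$ we have $\|R\|_F\le\sqrt\delta\,\|V\|_F\le C\delta$. Regularity and (3.2) give
$$N=\theta^{-1}W^{-1}+O(\varepsilon),\qquad K=e^{-c/2}I+O(\varepsilon)\tag{C.2}$$
in spectral norm. Thus $U=E^+-E$ satisfies $U=\mu VY^\top W^{-1}+O_*(\varepsilon\sqrt{\alpha s})$.

*[Expansion for fixed $x$].* Put
$$G=(W+xI)^{-1},\qquad H=WG,\qquad f(x)=\langle EH,E\rangle,\qquad b=\frac{\alpha s}{1+x}.$$
Both $\|G\|$ and $\|H\|$ are at most $C/(1+x)$. All estimates below are uniform in $x>0$.

Let $\hat H$ be defined as $H$, with $W+YY^\top$ in place of $W$. The Woodbury identity gives
$$\hat H=H+xGYK_xY^\top G,\qquad K_x=(I+Y^\top GY)^{-1}=(1+g)^{-1}I+O_*(\varepsilon).$$
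Consequently
$$\langle E^+\hat H,E^+\rangle-f=2\langle U,EH\rangle+\langle UH,U\rangle+x\langle E^+GYK_x,E^+GY\rangle.$$
For the first term, write $\langle U,EH\rangle=\langle VK,EHN(Y-R)\rangle$. The matrix $EH(N-\theta^{-1}W^{-1})$ is $\mathcal F$-measurable, so (C.1) applies to it. Also $\|EHNR\|_F\le C\delta\|V\|_F/(1+x)$. For the other two terms, use the expansion of $U$ and (C.1) with $J=W^{-1}G$. We obtain
$$\langle U,EH\rangle=\mu\langle V,EGY\rangle+O_*(\varepsilon b),\qquad \langle UH,U\rangle=\mu^2m\|V\|_F^2+O_*(\varepsilon b),$$
$$E^+GY=EGY+\mu mV+O_*\big(\varepsilon\sqrt{\alpha s}/(1+x)\big).$$

It remains to multiply $W+YY^\top$ by $q$. This sends an eigenvalue $y$ of $\hat H$ to
$$\frac{qy}{1-(1-q)y}=y-\alpha(y-y^2)+O(\alpha^2y).$$
The estimates above give $E^+\hat H=EH+O_*(\sqrt{\alpha s}/(1+x))$. Since $H-H^2=xWG^2$ and $f'(x)=-\langle EWG^2,E\rangle$, the scaling contributes $\alpha xf'(x)+O_*(\sqrt\alpha\,b)$. Altogether,
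$$f^+-f=\alpha xf'+2\mu\langle V,EGY\rangle+\mu^2m\|V\|_F^2+\frac{x}{1+g}\|EGY+\mu mV\|_F^2+O_*(\varepsilon b).\tag{C.3}$$

*[Conditional mean].* The explicit terms in (C.3) have $L^r$ norms at most $C_rb$, even without the factor $\mathbf 1_{\mathcal G}$. By Lemma 3.5, removing that factor changes their mean by $O(\varepsilon b)$. We have
$$\mathbb E\|V\|_F^2=\eta s,\qquad \mathbb E\langle V,EGY\rangle=-\eta\langle EG,E\rangle,\qquad \mathbb E\|EGY\|_F^2=\eta\|EG\|_F^2.$$
We also have the identities
$$x\langle EG,E\rangle=\|E\|_F^2-f,\qquad x\|EG\|_F^2=\langle EG,E\rangle+f',\qquad 1+g+xm=e^c.$$
Using $\mu e^c=1+\rho$ and $\eta=\alpha(1+O(\alpha))$, we find that $\alpha^{-1}\mathbb E[(f^+-f)\mathbf 1_{\mathcal G}]$ equals
$$\Big(x+\frac1{1+g}\Big)f'+\frac{(1+2\rho)(f-\|E\|_F^2)+(1+\rho)^2e^{-c}\,xm\,s}{x(1+g)}+O\Big(\frac{\varepsilon s}{1+x}\Big).\tag{C.4}$$

*[Integration].* Along the curve $x=x(w)$ in the definition of $\Phi$, (3.1) gives $g=\ell e^{-w}$. Direct calculation yields
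$$\frac{dx}{dw}=x+\frac1{1+g},\qquad \frac{du}{dw}=\frac{u}{x(1+g)},\qquad e^{-c}xm=1-e^{-cu},\qquad e^{-w}=z(u).$$
Multiply (C.4) by $u^{1+2\rho}e^{-\gamma w}$. Its main part becomes
$$e^{-\gamma w}\frac{d}{dw}\big(u^{1+2\rho}f\big)+z(u)^\gamma u^{2\rho}\Big[(1+\rho)^2(1-e^{-cu})s-(1+2\rho)\|E\|_F^2\Big]\frac{du}{dw}.$$
Integration by parts turns the first term into $\gamma\Phi$. There are no boundary terms, because $u(0)=0$, $f=O(e^{-w})$ and $\gamma>-1$. When $\sigma=0$ or $\gamma=0$, the second term integrates to $\Delta(\gamma)\|E\|_F^2+\Psi(c)\sigma^2$.

The function $e^{-\gamma w}/(1+x)$ is integrable. So the error in (C.4) integrates to $O(\varepsilon s)$, and Minkowski's inequality applied to (C.3) gives the fourth-moment bound.

*[Lower bound on the ratio].* Let $\sigma=0$ and $c>2\log3$. Then $E^+=E(I-YKY_-^\top N)$. By (C.2),
$$KY_-^\top NY=\mu\ell I+O(\varepsilon),\qquad \mu\ell=2(1-e^{-c/2})>\tfrac43.$$
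Hence
$$(I-YKY_-^\top N)^{-1}=I+Y(I-KY_-^\top NY)^{-1}KY_-^\top N$$
is bounded. It follows that $\|E^+\|_F\ge\|E\|_F/C$, and so $\Phi^+\ge\Phi/C$. ∎
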